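# Discount Factors That Tolerate a Constant Learning Rate in Stochastic Games with Temporal Logic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozkurt, Wang, Zavlanos and Pajic learn controllers for linear temporal logic (LTL) tasks by running minimax-Q with three discount factors that approach one at different speeds. We determine when this method remains correct if the learning rate $\alpha\le 1/2$ is held constant during a run. We consider sufficiently long, persistently exploring runs of tabular minimax-Q on finite turn-based games, as the discount factors tend to one. Our main result is a necessary and sufficient condition for learning the values of all states that are won or lost almost surely. For fixed $\alpha$, it requires the *logarithms* of the ratios between consecutive discount rates to be separated. The usual choice, powers of one parameter, violates it, and can then assign value one to a state that is lost almost surely. Another choice works for every $\alpha\le1/2$. We also show that all satisfaction probabilities are learned in all games exactly when $\alpha\ln H\to0$, where $H$ is the effective horizon. Finally, we analyze two case studies, one of which has a sharp transition when the probability of a hazard equals $\alpha$.

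## I. Introduction

Model-free reinforcement learning (RL) can be applied to an LTL task once the task is expressed through rewards. For stochastic games, Bozkurt et al. [1] encode one Rabin pair with discount factors satisfying $1-\gamma\ll1-\gamma_B\ll1-\gamma_C\ll1$. Later work covers parity conditions, and hence all of LTL, with termination or discount rates that are powers of one small parameter [2], [3]. The connection between parity and multiple discounting goes back to [4], [5].

These results describe the solution of a Bellman equation. They apply to minimax-Q [6] when the learning rate decays suitably to zero. Implementations usually stop well before that. The experiments of [1] end with $\alpha=0.05$ and use the discount rates $10^{-6}$, $10^{-4}$ and $10^{-2}$.

Existing analyses of constant learning rates do not cover this regime. Normalize values to $[0,1]$ and let $H=1/(1-\gamma)$. For fixed accuracy, the sharp worst-case bounds for Markov decision processes (MDPs) take $\alpha$ of order $1/H$ and about $H^2$ steps, up to logarithms [7], [8]. The maximum in the update is known to cause overestimation [9], and [10] characterizes the resulting bias as $\alpha\to0$ for a fixed discount factor. Without discounting, self-loops can also sustain wrong values [11]. To our knowledge, the effect of this bias on a hierarchy of discount factors has not been determined.

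In this work, we determine it for any number of discount factors. For a fixed learning rate and the rewards of [1], the values zero and one are learned in every game if and only if

$$\ln\frac{1-\gamma_B}{1-\gamma}\;\ll\;\ln\frac{1-\gamma_C}{1-\gamma_B}\;\ll\;\ln\frac1{1-\gamma_C}.$$

In the experiments of [1], these three quantities are equal. We then show that $\alpha\ln H\to0$ is the exact condition for learning all values. For a fixed game and accuracy, $O(H\ln H)$ steps suffice to approximate the discounted values. Last, we explain how to extract controllers in both regimes, and show that greedy extraction can fail even when the values are correct.

## II. Preliminaries and Problem Statement

### A. Stochastic Games and Objectives

**Definition 1.** A *game with $d\ge2$ colors* has a finite state set $S$, divided into controller states $S_\mu$ and environment states $S_\nu$. Each state $s$ has a finite nonempty action set and a color $c(s)\in\{1,\dots,d\}$. Each state-action pair $e=(s,a)$ has a successor distribution $P(e,\cdot)$. The controller wins a path if the largest color seen infinitely often is even.

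We write $n$ for the number of states, $m$ for the number of pairs, and $p$ for the smallest positive transition probability. The maximin winning probability from $s$ is $Pr_*(s)$. Both players have pure memoryless strategies that are optimal from every state [12].

An *end component* is a nonempty set of pairs such that every successor is a state of one of these pairs, and the resulting graph is strongly connected.

The product of a labeled game with a deterministic parity automaton for an LTL formula is a game of this kind. A Rabin pair $(C,B)$ corresponds to $d=3$, with color 3 on $C$, color 2 on $B\setminus C$, and color 1 elsewhere. This includes the $k$-copy games of [1].

### B. Rewards and Discounts

Choose *discount rates* $0<\varepsilon_1<\dots<\varepsilon_d<1$, and put $\varepsilon_0=0$ and $\varepsilon_{d+1}=1$. Call even colors *good* and odd colors *bad*. Let $\varepsilon(s)=\varepsilon_{c(s)}$, and let $r(s)$ be 1 for good colors and 0 for bad ones. The reward plus the discounted continuation value $v$ is

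$$F_s(v)=\varepsilon(s)r(s)+(1-\varepsilon(s))v.$$

The scheme of [1] has $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1-\gamma,1-\gamma_B,1-\gamma_C)$.

For a table $Q$ indexed by pairs, $Q(s)$ denotes $\max_aQ(s,a)$ on $S_\mu$ and $\min_aQ(s,a)$ on $S_\nu$. The optimal table is the unique solution of $Q_*(e)=\sum_{s'}P(e,s')F_s(Q_*(s'))$.

Suppose that

$$g_i:=\ln(\varepsilon_{i+1}/\varepsilon_i)\to\infty\qquad(1\le i\le d).\tag{1}$$

Then the discounted value $v_{\mu,\nu}$ of each pure memoryless strategy pair tends to its winning probability:

$$v_{\mu,\nu}(s)\to Pr_{\mu,\nu}(s),\qquad\text{and hence}\qquad Q_*(s)\to Pr_*(s).\tag{2}$$

This is [1, Theorem 1] for $d=3$; see [3], [5] for more colors. For completeness, $v_{\mu,\nu}$ is the probability of stopping at a good color when each state $s$ stops the path with probability $\varepsilon(s)$. The path stops before reaching a bottom strongly connected component (BSCC) with probability $O(\varepsilon_d)$. In a BSCC with largest color $j$, its expected lifetime is $O(1/\varepsilon_j)$. It therefore stops at a smaller color with probability $O(\varepsilon_{j-1}/\varepsilon_j)$.

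### C. Minimax-Q with a Constant Learning Rate

Learning starts from any table $Q_0$ with entries in $[0,1]$. At step $t$, the learner selects $e_t=(s_t,a_t)$, draws a fresh successor $s'_t\sim P(e_t,\cdot)$, and sets

$$Q_{t+1}(e_t)=(1-\alpha)Q_t(e_t)+\alpha F_{s_t}(Q_t(s'_t)).$$

We call $F_{s_t}(Q_t(s'_t))$ the *target*. Other entries are unchanged, and all entries stay in $[0,1]$.

**Assumption 1 (Exploration).** There are $\xi>0$ and an integer $L$, independent of $\alpha$ and the discount rates, such that, conditionally on any history:

- given also $s_t$, each available action has probability at least $\xi$;
- the expected number of steps until every pair has been updated is at most $L$.

This holds for $\epsilon$-greedy exploration with $\epsilon$ bounded below and episodes of fixed length that start in uniformly random states.

The *dual game* exchanges the players and exchanges good with bad colors. The tables $1-Q_t$ form a run of minimax-Q on the dual game, so upper bounds there give lower bounds here. We write $b$ for the smallest bad color. Thus $b=1$ in a game and $b=2$ in its dual.

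### D. Problem Formulation

**Definition 2.** A *schedule* is a sequence of parameter vectors $(\alpha,\varepsilon_1,\dots,\varepsilon_d,T)$ satisfying $0<\alpha\le1/2$, condition (1), and $\alpha\varepsilon_1T\to\infty$. Each vector specifies one run of $T$ steps.

The schedule is *consistent* if $Q_T(s)\to Pr_*(s)$ in probability for every game with $d$ colors, every state, all initial tables, and all exploration rules satisfying Assumption 1. It is *qualitatively consistent* if this holds whenever $Pr_*(s)\in\{0,1\}$.

The condition on $T$ is needed even for a single state of color 1 to forget its initial value. Unless stated otherwise, limits are taken along the schedule with the game fixed.

**Problem 1.** Characterize the consistent and the qualitatively consistent schedules.

## III. Learning with a Constant Rate

We first treat states that are won or lost almost surely, then intermediate probabilities, and finally controllers.

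### A. States Won or Lost Almost Surely

A lucky sequence of samples can temporarily hide a large bad color. A self-loop then stores the inflated value, and releases it only at rate $\varepsilon_b$. The following condition says that such gains are too rare to accumulate.

**Theorem 1.** *Let $b(i)=1$ for even $i$ and $b(i)=2$ for odd $i$. A schedule is qualitatively consistent if and only if*

$$\alpha\,\frac{\ln(\varepsilon_i/\varepsilon_{b(i)})}{\ln(\varepsilon_{i+1}/\varepsilon_i)}\to0\qquad(2\le i\le d).\tag{3}$$

*If (3) fails, there is a three-state game with $Pr_*(s_0)\in\{0,1\}$ in which $Q_T(s_0)\to1-Pr_*(s_0)$ in probability along a subsequence. This holds for all initial tables and all exploration rules satisfying Assumption 1.*

The numerator in (3) is $g_{b(i)}+\dots+g_{i-1}$, which gives the following special case.

**Corollary 1.** *A schedule with fixed $\alpha$ is qualitatively consistent if and only if $g_i/g_{i+1}\to0$ for all $i<d$. This fails whenever the discount rates are fixed positive powers of one parameter. It holds for $\varepsilon_i=\exp(-k^i-\dots-k^d)$ with $k\to\infty$.*

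The proof of Theorem 1 uses four lemmas. The first bounds the learned table in terms of exponentially weighted sample frequencies. Comparing Q-learning with a linear noise recursion is a standard technique [13]. Here we add a moving offset that pays only for the occasions on which the noise has the wrong sign.

For independent samples $X_0,X_1,\dots$ from $P(e,\cdot)$, let

$$\hat P_e(s')=\sum_{j\ge0}\alpha(1-\alpha)^j\,\mathbb 1\{X_j=s'\}.$$

Fix a table $U\ge0$ and $\eta\in(0,1]$. For each pair $e=(s,a)$ with $U(e)<1$ and each of its successors $s'$, define

$$D_e(s')=F_s(U(s'))+\eta-U(e),\qquad Z_e=\sum_{s'}\hat P_e(s')D_e(s').$$

Put $\beta_e=(\max D_e)^+\Pr(Z_e>0)$, and let $\beta$ be the sum of the $\beta_e$.

**Lemma 1.** *For $t\ge24L/(\alpha\eta)$,*

$$\mathbb E\max_e\,(Q_t(e)-U(e))^+\le24L\beta/\eta+\eta.$$

*Proof.* Let $K=\lceil2/(\alpha\eta)\rceil$, and consider the last $N=8LK\le24L/(\alpha\eta)$ steps before $t$. Divide them into rounds, each ending as soon as every pair has been updated in it.

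The successors $X_{e,1},X_{e,2},\dots$ drawn at $e$ from the start of this period onward are independent with law $P(e,\cdot)$. Extend them by independent copies to nonpositive indices, and put

$$Z_{e,k}=\sum_{j\ge0}\alpha(1-\alpha)^jD_e(X_{e,k-j}).$$

Each $Z_{e,k}$ has the law of $Z_e$.

We maintain an offset $x\ge0$, initially 2. Write $Y_e=Q(e)-U(e)-x$. Let $k(e)$ count the updates of $e$ in the period, and let $I_e$ indicate whether $e$ has been updated in the current round. For all pairs with $U(e)<1$, we preserve

$$Y_e+\alpha\eta I_e\le\min\{0,Z_{e,k(e)}\}.\tag{4}$$

This holds initially, since $Y_e\le-1\le D_e$.

Inequality (4) gives $Q\le U+x$ on all pairs, and thus $F_s(Q(s'))\le F_s(U(s'))+x$. After the $k$-th update of $e$, with successor $s'$, the new value $Y'_e$ therefore satisfies

$$Y'_e+\alpha\eta\le(1-\alpha)Y_e+\alpha D_e(s')\le\min\{\alpha D_e(s'),Z_{e,k}\}.$$

If $Z_{e,k}\le0$, then (4) still holds. Otherwise we raise $x$ by $\alpha\max D_e$, which restores it. At the end of a round we replace $x$ by $(x-\alpha\eta)^+$. This preserves (4), because every $I_e$ changes from 1 to 0.

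After $K$ rounds, $x$ is at most the sum of all raises. Each pair is updated at most $N$ times, so this sum has expectation at most $N\alpha\beta\le24L\beta/\eta$.

Finally, split the period into $4K$ blocks of $2L$ steps. By Markov's inequality, each block updates every pair with conditional probability at least $1/2$, and then it contains the end of a round. By Hoeffding's inequality, fewer than $K$ rounds are completed with probability at most $\exp(-K/2)\le\eta$. On that event we use $Q_t-U\le1$. ∎

The next lemma quantifies how much one negative increment must outweigh the others. Fix $\zeta\in(0,1)$, and for $u\ge\eta$ put

$$\Phi(u)=\frac{15u}{p}\Big(\frac{u}{\zeta\eta}\Big)^{16\alpha/p},\qquad\Psi(u)=3u+\Phi(2u).$$

Both functions are increasing. Since $\alpha\le1/2$, we have $\ln(\Psi(u)/\eta)\le(1+16\alpha/p)\ln(u/\eta)+O(1)$, with a constant depending only on $p$ and $\zeta$. The $n$-fold iterate therefore satisfies

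$$\Psi^n(u)\le\Lambda u\,(u/\eta)^{\Lambda\alpha}\tag{5}$$

for some $\Lambda=\Lambda(n,p,\zeta)\ge1$.

**Lemma 2.** *Let $u\ge\eta$. If $D_e\le u$ at all successors and $D_e(s')\le-\Phi(u)$ at some successor $s'$, then $\beta_e\le\zeta\eta$.*

*Proof.* Let $\ell=\ln(u/(\zeta\eta))$ and $k=\lceil1/\alpha+8\ell/p\rceil$. By the Chernoff bound, $s'$ occurs at least $pk/2$ times among $X_0,\dots,X_{k-1}$, except with probability $\exp(-pk/8)\le\exp(-\ell)$. When it does, the inequality $1-\alpha\ge\exp(-2\alpha)$ gives

$$\hat P_e(s')\ge\frac{pk}2\,\alpha(1-\alpha)^{k-1}\ge\frac p2\exp(-2-16\alpha\ell/p)\ge\frac u{\Phi(u)},$$

and so $Z_e\le0$. Hence $\beta_e\le u\exp(-\ell)=\zeta\eta$. ∎

We now build a potential to which Lemma 2 applies. The recursion is in the spirit of ranking functions for stochastic parity games [14], with numerical gaps chosen to absorb the learning noise.

Fix $\theta\in(0,1/4)$. Let $w(s)=\eta+\varepsilon(s)$ for good colors, and $w(s)=-\theta\varepsilon(s)/2$ for bad colors. Given a function $h$ on states, the *increments* of a pair $(s,a)$ are the numbers $w(s)+h(s')-h(s)$ over its successors $s'$. The pair is *safe* if either:

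- all its increments are nonpositive; or
- for some $u\ge\eta$, all are at most $u$ and one is at most $-\Phi(u)$.

**Lemma 3.** *Suppose that*

$$\Psi^n(\eta+\varepsilon_{j-1})\le\theta\varepsilon_j/2\qquad\text{for all }j\in\{b,b+2,\dots\}\text{ with }j\le d+1.\tag{6}$$

*Let $\mathcal E$ be a set of pairs whose states and successors lie in $X\subseteq S$, such that every end component in $\mathcal E$ has a bad largest color. If $u\ge\eta$ and $w\le u$ on $X$, then some $h:X\to[0,\Psi^{|X|}(u)]$ makes every pair of $\mathcal E$ safe.*

*Proof.* We use induction on $|X|+|\mathcal E|$. If $\mathcal E$ is empty, take $h=0$. Otherwise consider the graph that $\mathcal E$ induces on $X$.

**Case I: the graph is not strongly connected.** Split $X$ into nonempty sets $X_1,X_2$ with no edge from $X_1$ to $X_2$. Apply induction to each part, with the pairs whose state and successors lie in that part. This gives $h_1,h_2$, both bounded by $y=\Psi^{|X|-1}(u)\ge u$. Set

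$$h=h_1\ \text{ on }X_1,\qquad h=h_2+y+u+\Phi(y+u)\ \text{ on }X_2.$$

Pairs inside one part remain safe. Every other pair starts in $X_2$ and has a successor in $X_1$. Its increments are at most $y+u$, and those into $X_1$ are at most $-\Phi(y+u)$, so it is safe. Moreover, $h\le2y+u+\Phi(y+u)\le\Psi(y)$.

**Case II: the graph is strongly connected.** Then $\mathcal E$ is an end component with state set $X$, so the largest color $j$ in $X$ is bad. Hence $w\le u':=\min\{u,\eta+\varepsilon_{j-1}\}$ on $X$. Remove all pairs at one state of color $j$, and apply induction with $u'$. By (6), the resulting $h$ is at most $\theta\varepsilon_j/2$. The removed pairs therefore have nonpositive increments. ∎

The lower bounds use MDPs with three states $s_0,s_+,s_-$. The controller owns $s_0$, which has color $b$. The action *wait* stays at $s_0$. The action *try* leads to $s_-$ with probability $q\in(0,1)$, and to $s_+$ otherwise. The other two states have one action each, as in the table below, where $i>b$ is a good color.

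| MDP | $s_+$ | $s_-$ | $(a_0,a_1,a_2)$ |
|---|---|---|---|
| $\mathcal M_i(q)$, $i<d$ | color $i$, returns to $s_0$ | color $i+1$, returns to $s_0$ | $(\varepsilon_b,\varepsilon_i,\varepsilon_{i+1})$ |
| $\mathcal M_i(q)$, $i=d$ | color $d$, returns to $s_0$ | color $b$, absorbing | $(\varepsilon_b,\varepsilon_d,1)$ |
| $\mathcal M_\infty(q)$, $b=1$ | color 2, absorbing | color 1, absorbing | $(\varepsilon_1,1,1)$ |

In $\mathcal M_i(q)$ we have $Pr_*(s_0)=0$. Indeed, a path with finitely many tries ends in color $b$, and infinitely many tries almost surely produce color $i+1$ infinitely often. In $\mathcal M_\infty(q)$ we have $Pr_*(s_0)=1-q$. This last MDP is a familiar example of a non-unique undiscounted Bellman solution [11].

**Lemma 4.** *Fix $q$ and $\theta\in(0,1/4)$, and let*

$$J=\Big\lceil\frac{\ln(32a_2/(\theta a_1))}{-\ln(1-\alpha)}\Big\rceil.$$

*In each of these MDPs, along any schedule,*

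$$\Pr\big(Q_T(s_0)<1-3\theta\big)\le O\Big(\frac{Ja_0}{a_1(1-q)^J}\Big)+o(1).$$

*Proof.* We may assume $a_0\le\theta a_1/8$. Consider the last $N=\lfloor\theta/(\alpha a_0)\rfloor=o(T)$ steps.

In $\mathcal M_\infty(q)$, each update at $s_+$ multiplies $1-Q(s_+)$ by $1-\alpha\varepsilon_2$. The expected time until $Q(s_+)\ge1-\theta$ is thus $O(1/(\alpha\varepsilon_2))=o(T)$. Outside an event of probability $o(1)$, this inequality holds at the start of the period and from then on. We assume it in that MDP.

Say that a table has *level* $x\le1-2\theta$ if

$$\begin{aligned}Q(s_0,\mathit{wait})&\ge x,&Q(s_0,\mathit{try})&\ge x-3a_2,\\Q(s_+)&\ge x+\theta a_1/2,&Q(s_-)&\ge x-2a_2.\end{aligned}\tag{7}$$

Every table has level $-1$. At level $x$, the targets are at least:

- $Q(s_0)-a_0$ for *wait*;
- $x-2a_2-a_0$ for *try*, and $x+3\theta a_1/8$ if its successor is $s_+$;
- $x+\theta a_1$ at $s_+$;
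- $x-a_2$ at $s_-$.

So the *wait* entry loses at most $\alpha a_0$ per step, and the other targets exceed their bounds in (7). After $k$ further steps, the table has level $x_k=x-k\alpha a_0$.

Divide time into *attempts*. An attempt lasts until *try* has been updated $J$ times, then until the next update at $s_0$, and then until every pair has been updated again. It *succeeds* if all $J$ tries lead to $s_+$ and the next update at $s_0$ is *wait*. Conditionally on the past, its expected length is at most $(J+2)L$, and it succeeds with probability at least $\xi(1-q)^J$.

Consider a successful attempt that starts at level $x$, and put $\sigma=\alpha\theta a_1/4$. After the $J$ tries,

$$Q(s_0,\mathit{try})\ge x_k+3\theta a_1/8-4a_2(1-\alpha)^J\ge x_k+\theta a_1/4.$$

The update of *wait* then gives $Q(s_0,\mathit{wait})\ge x_{k+1}+\sigma$. From then on, the first two bounds in (7) hold with $x_k+\sigma$ in place of $x$. For the second, this uses $a_0+\sigma\le a_2$. One update at each of $s_+$ and $s_-$ gives the same improvement in the last two bounds, because $\alpha\theta a_1/2\ge\sigma$ and $\alpha a_2\ge\sigma$. The attempt therefore ends at level $\min\{x_k+\sigma,1-2\theta\}$, where $k$ is its length.

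The total loss in $N$ steps is at most $\theta$. If $\lceil2/\sigma\rceil$ attempts succeed in the period, the level reaches $1-2\theta$ and ends at no less than $1-3\theta$. The expected time for that many successes is at most

$$\lceil2/\sigma\rceil\,\frac{(J+2)L}{\xi(1-q)^J}.$$

Dividing by $N$ and applying Markov's inequality proves the claim. ∎

*Proof of Theorem 1.* Condition (3) says that, in games and in dual games,

$$\alpha\ln(\varepsilon_i/\varepsilon_b)=o(g_i)\quad\text{for every good color }i>b.\tag{8}$$

**Sufficiency.** By duality, it suffices to treat $W=\{s:Pr_*(s)=0\}$ for $b\in\{1,2\}$. Fix $\theta$ and $\zeta$, take $\Lambda$ from (5), and set $\eta=\theta\varepsilon_b/(\Lambda2^{\Lambda+2})$.

We first check that (6) eventually holds. For $j=b$ we eventually have $\varepsilon_{b-1}\le\eta$, and (5) gives $\Psi^n(2\eta)\le\theta\varepsilon_b/2$. For $j>b$, the color $i=j-1$ is good and exceeds $b$. Then (5), (8) and (1) give

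$$\Psi^n(\eta+\varepsilon_i)=O\big(\varepsilon_i(\varepsilon_i/\varepsilon_b)^{\Lambda\alpha}\big)=o(\varepsilon_{i+1}).$$

Fix an optimal memoryless environment strategy $\nu$. Let $\mathcal E$ consist of all controller pairs at $W$ and the pairs chosen by $\nu$ at $W$. Their successors lie in $W$, since otherwise the controller could win with positive probability against $\nu$. Every end component in $\mathcal E$ has a bad largest color for the same reason, as the controller can stay in it and visit all its states infinitely often almost surely.

Apply Lemma 3 with $X=W$ and $u=\eta+\varepsilon_i$, where $i$ is the largest good color. By (6) with $j=i+1$, we obtain $h\le\theta/2$. Put $U(s,a)=\theta+h(s)$ on $\mathcal E$, and $U=1$ on all other pairs. Then $U(s)=\theta+h(s)$ on $W$.

Since $\eta\le\theta\varepsilon_b/2$, we have $F_s(v)+\eta\le v+w(s)$ for $v\in[\theta,1]$. Each $D_e(s')$ is therefore at most the corresponding increment. Safety and Lemma 2 give $\beta\le m\zeta\eta$. Eventually $T\ge24L/(\alpha\eta)$, so Lemma 1 yields

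$$\limsup\mathbb E\,Q_T(s)\le2\theta+24Lm\zeta\qquad(s\in W).$$

Both $\theta$ and $\zeta$ can be taken arbitrarily small.

**Necessity.** Suppose that (8) fails for $i$, and write $\ell=\ln(\varepsilon_i/\varepsilon_b)$. Along a subsequence, $\alpha\ell\ge c_0g_i$ for some $c_0>0$. Take $\mathcal M_i(q)$ with $q=1-\exp(-c_0/4)$.

For every fixed $\theta$, we eventually have $J\le2g_i/\alpha\le2\ell/c_0$. The bound of Lemma 4 becomes $O(\ell\exp(-\ell/2))+o(1)$, which tends to zero. Thus $Q_T(s_0)\to1$, while $Pr_*(s_0)=0$. For odd $i$ this MDP is a dual game, and dualizing it gives a game with $Pr_*(s_0)=1$ and $Q_T(s_0)\to0$. ∎

### B. Intermediate Satisfaction Probabilities

Probabilities strictly between zero and one require $\alpha\to0$, but only at a logarithmic speed.

**Theorem 2.** *In every game, for any discount rates, $0<\lambda\le1/m$ and $t\ge24L/(\alpha\lambda\varepsilon_1)$, a run satisfying Assumption 1 has*

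$$\mathbb E\|Q_t-Q_*\|_\infty\le2(m+2)\lambda+\frac{192Lmn}{\lambda\varepsilon_1}\exp\Big(-\frac{p\lambda^2}{48\alpha}\Big).\tag{9}$$

*A schedule is consistent if and only if $\alpha\ln(1/\varepsilon_1)\to0$.*

For a fixed game and accuracy, (9) allows $\alpha$ of order $1/\ln H$ and $t=O(H\ln H)$, where $H=1/\varepsilon_1$. The price is a polynomial dependence on $m$ and $1/p$. There is no conflict with the lower bound in [7], whose MDP changes with $\gamma$. Horizon-independent sensitivity to relative errors in $P$ is known for exact solutions [15], and (9) is a counterpart for the learning dynamics.

*Proof.* Define

$$f(v)=v+\lambda\sum_e\min\{v,Q_*(e)\}.$$

This function is concave, has slopes in $[1,2]$, and satisfies $v\le f(v)\le v+m\lambda$ on $[0,1]$. We apply Lemma 1 with $U=f(Q_*)+\lambda$ and $\eta=\lambda\varepsilon_1$.

Since $f$ is increasing, $U(s')=f(Q_*(s'))+\lambda$. Concavity and $r(s)\le f(r(s))$ then give

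$$F_s(U(s'))+\eta\le f\big(F_s(Q_*(s'))\big)+\lambda.$$

Fix $e=(s,a)$ and put $y(s')=F_s(Q_*(s'))-Q_*(e)$. This has mean zero under $P(e,\cdot)$, so its positive and negative parts $y^+,y^-$ have the same mean $\bar y$. Let $\omega$ be the right slope of $f$ at $Q_*(e)$. The left slope there is at least $\omega+\lambda$. Thus $\omega+\lambda\le2$ and

$$D_e\le\omega y^+-(\omega+\lambda)y^-\le2.$$

If $|\hat P_e(s')-P(e,s')|\le\lambda P(e,s')/4$ for all $s'$, then

$$Z_e\le\big[\omega(1+\lambda/4)-(\omega+\lambda)(1-\lambda/4)\big]\bar y=\lambda\Big(\frac{2\omega+\lambda}4-1\Big)\bar y\le0.$$

For a successor $s'$, the variable $\hat P_e(s')/\alpha$ is a sum of independent terms in $[0,1]$ with total mean at least $p/\alpha$. The Chernoff bound and a union bound give $\beta\le4mn\exp(-p\lambda^2/(48\alpha))$. Since $U\le Q_*+(m+1)\lambda$, applying Lemma 1 to the game and to its dual proves (9).

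If $\alpha\ln(1/\varepsilon_1)\to0$, the last term of (9) vanishes for each fixed $\lambda$. Consistency follows from (2).

Otherwise, put $\ell=\ln(1/\varepsilon_1)$ and pass to a subsequence with $\alpha\ell\ge c_0>0$. Apply Lemma 4 to $\mathcal M_\infty(q)$ with $\theta=q/6$. Then $J\le2\ell\ln(192/q)/c_0$. For a sufficiently small fixed $q$, this gives $(1-q)^{-J}\le\exp(\ell/2)$. Hence $Q_T(s_0)\ge1-q/2$ with probability tending to one, although $Pr_*(s_0)=1-q$. ∎

### C. From Learned Values to Controllers

Algorithm 1 of [1] returns a greedy strategy. Section IV-B shows that this step needs a much smaller learning rate than the values do. It can be replaced by the standard device of fixing one action at a time, which stores no transition model.

**Theorem 3.** *Fix a game and a schedule, and let all runs satisfy Assumption 1. Each of the following holds with probability tending to one.*

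*(a) Under (3), at most $(m+1)^2$ runs on modifications of the game find $W_1=\{s:Pr_*(s)=1\}$ and a strategy that wins almost surely from $W_1$. Each run is followed by $T$ further samples per pair.*

*(b) If $\alpha\ln(1/\varepsilon_1)\to0$, at most $m$ runs on restrictions of the game find an optimal strategy.*

*(c) If $\alpha\ln(1/\varepsilon_1)=o(\varepsilon_1^2)$ and $\alpha\varepsilon_1^2T\to\infty$, the greedy strategy of a single run is optimal.*

*Proof.* Only finitely many modified games can occur below. We may therefore assume that every run has the accuracy given by Theorem 1 or Theorem 2, respectively.

(a) Add a losing sink and run minimax-Q. Then sample each pair $T$ times, and redirect it to the sink if some sampled successor has $Q_T(s')<1/2$. Repeat until no further pair is redirected, which takes at most $m+1$ runs.

A pair with all successors in $W_1$ is never redirected, so $W_1$ does not change. With probability tending to one, every successor of every pair is sampled in each pass. In the final game, only pairs leading to the sink then have a successor of value zero. Under an optimal memoryless strategy pair, a path from a state of positive value therefore never reaches a losing BSCC. All values are thus zero or one, and the last run identifies $W_1$.

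Now go through the controller states. At each, use this procedure to test its actions, and keep one whose selection preserves $W_1$. Such an action exists by memoryless optimality. In total, the procedure is called at most $m+1$ times.

(b) Go through the controller states again, keeping earlier choices fixed. At each state, run minimax-Q once for each available action, with that action fixed, and keep the action maximizing $\sum_sQ_T(s)$. Fixing an action cannot increase any value, and some action preserves all of them. Every other action lowers their sum by a positive amount independent of the schedule, which Theorem 2 detects.

(c) Apply (9) with $\lambda=\theta\varepsilon_1$ for arbitrarily small fixed $\theta$. This shows that $\Delta=\|Q_T-Q_*\|_\infty$ is $o(\varepsilon_1)$ in probability. A greedy strategy $\mu$ satisfies $Q_*(s,\mu(s))\ge Q_*(s)-2\Delta$. Hence $v_{\mu,\nu}(s)\ge Q_*(s)-2\Delta/\varepsilon_1$ for every memoryless $\nu$. By (2), this eventually excludes each of the finitely many suboptimal memoryless strategies. ∎

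## IV. Case Studies

We examine two of the three-state MDPs under the rewards of [1], with $d=3$ and Assumption 1. Both studies are analytical.

### A. A Rare Hazard

The MDP $\mathcal M_2(q)$ describes a robot with the task $\square\lozenge\,\mathit{work}\wedge\lozenge\square\,\neg\mathit{hazard}$. Each attempt to work meets the hazard with probability $q$, so every strategy satisfies the task with probability zero.

**Theorem 4.** *Consider a schedule with fixed $\alpha$ and $g_1/g_2\to\rho\in(0,\infty)$. In $\mathcal M_2(q)$, the learned value $Q_T(s_0)$ tends in probability to 1 if $q<1-(1-\alpha)^\rho$, and to 0 if $q>1-(1-\alpha)^\rho$.*

*Proof.* Let $\kappa=\ln(1-q)/\ln(1-\alpha)$. The two cases are $\kappa<\rho$ and $\kappa>\rho$. In the first, the bound of Lemma 4 is $O(g_2\exp(\kappa g_2-g_1))+o(1)$, which vanishes for every $\theta$.

In the second, fix $\theta\in(0,1/4)$ and apply Lemma 1 with $\eta=\theta\varepsilon_1$ and

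$$U(s_0,\cdot)=\theta,\qquad U(s_+)=\theta+2\varepsilon_2,\qquad U(s_-)=\theta(1-\varepsilon_3/2).$$

Eventually $D_e\le0$ for every pair except *try*, for which

$$D_e(s_+)=2(1-\varepsilon_1)\varepsilon_2,\qquad D_e(s_-)=-(1-\varepsilon_1)\theta\varepsilon_3/2.$$

Thus $Z_e>0$ requires $X_j=s_+$ for all $j$ with $\alpha(1-\alpha)^j\ge4\varepsilon_2/(\theta\varepsilon_3)$. This event has probability $O(\exp(-\kappa g_2))$. It follows that $\beta/\eta=O(\exp(g_1-\kappa g_2))\to0$, and so $\limsup\mathbb E\,Q_T(s_0)\le\theta$. ∎

The discount rates used in [1] belong to the family $(\delta^3,\delta^2,\delta)$, for which $\rho=1$. The threshold is then exactly $q=\alpha$. With $\alpha=0.05$ and $\delta\to0$, a 6% hazard is correctly given value zero, while a 4% hazard is given value one.

### B. A Controller That Waits Forever

In $\mathcal M_\infty(1/2)$, trying wins with probability $1/2$ and waiting forever loses. The next result shows that the exponent 2 in the condition on $\alpha$ in Theorem 3(c) cannot be lowered.

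**Theorem 5.** *Suppose that $\alpha\to0$ and $\alpha/\varepsilon_1^2\to\infty$. In $\mathcal M_\infty(1/2)$,*

$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\Pr(\text{try is greedy for }Q_k)\;\longrightarrow\;0.$$

*Proof.* First fix the parameters. Put $G=Q(s_0,\mathit{try})$, $Y=G-Q(s_0,\mathit{wait})$ and $z=(1-\varepsilon_1)/2$. For a bounded process $X$, write

$$\langle X\rangle=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E\big[X_k\mathbb 1\{\text{step }k\text{ updates }s_0\}\big].$$

As $t\to\infty$, we have $Q_t(s_+)\to1$ and $Q_t(s_-)\to0$ almost surely. Up to terms that vanish in time averages, the target of *try* thus has conditional mean $z$ and variance $z^2$. We repeatedly use that the increments of a bounded quantity average to zero.

An update of *wait* changes its entry by $\alpha(Y^+-\varepsilon_1Q(s_0))$. An update of *try* changes $(G-z)^2$ by $\alpha^2z^2-\alpha(2-\alpha)(G-z)^2$ in expectation. Each action has probability at least $\xi$, so

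$$\langle Y^+\rangle\le\varepsilon_1/\xi,\qquad\langle|G-z|\rangle\le\langle(G-z)^2\rangle^{1/2}\le\sqrt{\alpha/\xi}.$$

For $\tau\ge\alpha$, let $\phi$ be the continuously differentiable function that vanishes below $-\tau$, has $\phi''=1$ on $(-\tau,2\tau)$, and is affine above $2\tau$. Then $0\le\phi'\le3\tau$. A step changes $Y$ by at most $\alpha$, so

$$\Delta\phi(Y)\ge\phi'(Y)\Delta Y+\tfrac12(\Delta Y)^2\,\mathbb 1\{0\le Y\le\tau\}.$$

For *wait* we have $\Delta Y\ge-\alpha Y^+$. For *try*, $\Delta Y$ has conditional mean $\alpha(z-G)$ and variance $\alpha^2z^2$. Averaging gives

$$\tfrac12\xi\alpha^2z^2\,\langle\mathbb 1\{0\le Y\le\tau\}\rangle\le3\tau\alpha\big(\sqrt{\alpha/\xi}+\varepsilon_1/\xi\big).$$

Also $\langle\mathbb 1\{Y>\tau\}\rangle\le\varepsilon_1/(\xi\tau)$.

Now let the parameters vary, and choose $\tau$ with $\max\{\alpha,\varepsilon_1\}\ll\tau\ll\sqrt\alpha$. The two bounds give $\langle\mathbb 1\{Y\ge0\}\rangle\to0$. At any time, $Y$ stays unchanged until the next update at $s_0$, which occurs within $2L$ steps with probability at least $1/2$. The average in the theorem is therefore at most $4L\langle\mathbb 1\{Y\ge0\}\rangle$. ∎

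## V. Conclusions

We characterized the discount schedules under which minimax-Q, with a learning rate held constant during each run, learns satisfaction probabilities in stochastic parity games. Almost-sure outcomes can be learned at any fixed $\alpha\le1/2$ exactly when the logarithmic gaps between the discount rates are themselves separated. All probabilities can be learned exactly when $\alpha\ln H\to0$. For greedy strategies, the threshold lies at $\alpha=H^{-2}$ up to a logarithmic factor, which we leave open.

These characterizations are asymptotic, with constants that depend on the game. They do not contradict the guarantee of [1] for decaying learning rates, and they do not show that any particular experiment there is wrong.

## References

[1] A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Model-free reinforcement learning for stochastic games with linear temporal logic objectives. arXiv:2010.01050, 2020.

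[2] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Model-free reinforcement learning for stochastic parity games. *CONCUR*, 2020.

[3] A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Learning optimal strategies for temporal tasks in stochastic games. arXiv:2102.04307, 2021.

[4] L. de Alfaro, T. A. Henzinger, and R. Majumdar. Discounting the future in systems theory. *ICALP*, 2003.

[5] H. Gimbert and W. Zielonka. Limits of multi-discounted Markov decision processes. *LICS*, 2007.

[6] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*, 1994.

[7] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548, 2021.

[8] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[9] H. van Hasselt. Double Q-learning. *NIPS*, 2010.

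[10] Y. Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

[11] Z. Xuan and Y. Wang. Exact model-free policy iteration for co-safe LTL planning. arXiv:2608.05047, 2026.

[12] K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Quantitative stochastic parity games. *SODA*, 2004.

[13] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[14] K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Simple stochastic parity games. *CSL*, 2003.

[15] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16, 2003.
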